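\documentclass[aps,pre,notitlepage]{revtex4-2}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\bT}{\mathbb T}

\begin{document}

\title{The localization transition of Metropolis sampling in the thermodynamic limit: frozen spins, mixing time and optimal jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Simulations of continuous degrees of freedom commonly move one of them at a time with the Metropolis rule. For a single particle, Chepelianskii, Majumdar, Schawe and Trizac found that relaxation can switch from being limited by diffusion to being limited by rejections, and asked whether this localization transition survives interactions and disorder. We answer this question for lattice systems of $N$ compact continuous spins, throughout the Dobrushin--Shlosman mixing regime, with or without quenched disorder. Equilibrium is reached abruptly after $\log N/\min(2\lambda,\theta)$ sweeps, where $\lambda$ is the spectral gap and $\theta$ is the persistence rate of a spin that has never moved. The transition occurs at $\theta=2\lambda$, whereas the one-particle criterion reads $\theta=\lambda$. In the localized phase the whole error is carried by the spins that have never moved: conditionally on there being none, the sample is in equilibrium. We also compute the exponent of the number of spins that are out of equilibrium. The transition occurs for weakly coupled particles in an arbitrary potential. For the XY and Heisenberg models at high temperature, we prove that it occurs exactly at the optimal jump amplitude.
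\end{abstract}

\maketitle

\section{Introduction}

The Metropolis algorithm was designed for many interacting degrees of freedom \cite{Metropolis}. One of them is selected, a displacement of typical size $a$ is attempted, and the move is accepted or rejected according to its energy cost. The user needs to know how many sweeps are required, which kind of error remains if the run is too short, and how to choose $a$.

Chepelianskii, Majumdar, Schawe and Trizac \cite{CMST} studied these questions for one particle. The spectrum of the Master equation contains a continuum, made of the values of the rejection probability. They reported that beyond an amplitude $a^*$ this continuum governs relaxation, and that the error then collapses onto the points of highest rejection. In their examples $a^*$ coincided with the optimal amplitude $a_{\rm opt}$ whenever it existed; for Gaussian jumps in a harmonic well they found no transition. Later works treated a solvable box model \cite{CMST2} and two-peaked jumps, for which $a^*\ne a_{\rm opt}$ is observed \cite{Patron}. The evidence of Ref.~\cite{CMST} for interacting systems is numerical and concerns two particles, and disordered systems were left open.

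For $N$ interacting spins, the sharp results known to us concern dynamics in which rejections leave no visible trace. Lubetzky and Sly proved that the Ising model on a torus, under strong spatial mixing, equilibrates abruptly (cutoff) at time $\log N/2\lambda$ \cite{LS1}. They extended cutoff to other finite spin spaces at high temperature \cite{LS2}, and Sly and Yang recently obtained a bounded window for the high-temperature Potts model \cite{SY}; a general cutoff criterion is given in Ref.~\cite{PS}. For continuous spins, cutoff is known for heat-bath dynamics of interfaces \cite{CLL,GG}, where every move is accepted. Quantitative bounds exist for Metropolis spectral gaps \cite{ALPW,SZ}. With continuous spins and rejections, however, the gap is not enough. A spin that has never moved sits exactly at its initial value, which has probability zero at equilibrium.

In this paper we show that this effect turns the localization transition into a sharp phenomenon of the thermodynamic limit. The competitor of the gap is a persistence rate, in the sense of Refs.~\cite{DBG,BMS}. We determine the mixing time and the structure of the error on both sides of the transition. The interaction need be neither weak nor monotone, provided the Gibbs measure is strongly mixing. For independent coordinates, such questions reduce to the Hellinger distance of one coordinate \cite{BLY}. With interactions there are two obstacles. The law of the system has infinite entropy relative to equilibrium at all times, and the dynamics satisfies no logarithmic Sobolev inequality.

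The paper is organized as follows. Section \ref{sec:master} introduces the dynamics and the two rates. Section \ref{sec:relax} states the main results, and Section \ref{sec:opt} follows the transition as $a$ varies. We conclude in Section \ref{sec:concl}. Complete proofs are given in six appendices.

\section{Master equation and the two relaxation rates}
\label{sec:master}

Spins live on the torus $\bT_L=(\mathbb Z/L\mathbb Z)^D$, with $N=L^D$ sites and the sup-distance. They take values in a compact metric space $S$ with an atomless probability measure $\nu$, such that balls of radius $\delta\le1$ have measure at least $c\delta^q$, for some $c,q>0$. Spheres, boxes and compact Lie groups of positive dimension are examples. The energy, in units of temperature, and the Gibbs measure are
\begin{equation}
U(x)=\sum_{i\in\bT_L}\Phi\big((x_{i+j})_{|j|\le r_0}\big),\qquad \mu(dx)\propto e^{-U(x)}\prod_i\nu(dx_i),
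\label{eq:U}
\end{equation}
with $\Phi$ Lipschitz. We write $\mu_V^x$ for the conditional law of the spins in $V$, given $x$ outside $V$. The total variation distance is $\|\cdot\|$, and $\|\cdot\|_\Delta$ is the distance between marginals on $\Delta$. We assume strong spatial mixing in the sense of Dobrushin and Shlosman \cite{DS}: for all large $L$, all $\Delta\subset V\subset\bT_L$, and all $x,x'$ differing at a single site $j\notin V$,
\begin{equation}
\|\mu_V^x-\mu_V^{x'}\|_\Delta\le C|\Delta|\,e^{-c\,{\rm dist}(j,\Delta)}.
\label{eq:SM}
\end{equation}
This holds at every temperature when $D=1$, and under Dobrushin's uniqueness condition in any dimension \cite{Georgii}.

Jumps are drawn from a bounded symmetric kernel $w(s,s')\ge0$ with $\int w(s,s')\nu(ds')\le1$. The missing mass stands for attempts that leave $S$ and are rejected. We assume that some iterate of $w$ is bounded below by a positive constant, and that
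\begin{equation}
\int\big[w_\delta(s,s')-w(s,s')\big]\,\nu(ds')\le C\delta\qquad\text{for all } s,\delta .
\label{eq:w}
\end{equation}
Here $w_\delta(s,s')$ is the supremum of $w$ over the product of the open balls of radius $\delta$ around $s$ and $s'$. Flat, Gaussian and exponential jumps qualify.

Each spin attempts a move at the rings of its own Poisson clock of rate one, so that time is counted in sweeps. Let $x^{i,s}$ be $x$ with $x_i$ replaced by $s$. The transition rate from $x$ to $x^{i,s}$, and the acceptance probability of spin $i$, are
\begin{equation}
\Gamma_i(x,s)=w(x_i,s)\min\big(1,e^{U(x)-U(x^{i,s})}\big),\qquad A_i(x)=\int\Gamma_i(x,s)\,\nu(ds).
\end{equation}
Our assumptions give $0<A_{\min}\le A_i\le1$, uniformly in $L$. We denote the process by $X_t$, its law from $x$ by $P_t^x$, and its semigroup by $T_t$. The Dirichlet form is $\cE=\sum_i\cE_i$, with
\begin{equation}
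\cE_i(f,g)=\tfrac12\int\mu(dx)\,\nu(ds)\,\Gamma_i(x,s)\,[f(x^{i,s})-f(x)]\,[g(x^{i,s})-g(x)],
\end{equation}
and $\cE(f)=\cE(f,f)$.

The first rate is the spectral gap. For the second, pin the spin at the origin $o$ to the value $s$, and let $\mu^s$ and $\cE^s$ be the Gibbs measure and the Dirichlet form of the other spins. We set
\begin{equation}
\lambda_L=\inf_f\frac{\cE(f)}{\Var_\mu f},\qquad
\theta_L=\inf_{s\in S}\ \inf_f\frac{\cE^s(f)+\mu^s(A_of^2)}{\mu^s(f^2)} .
\label{eq:rates}
\end{equation}
Let $\tau_i$ be the time of the first accepted move of spin $i$. We call $F_t=\{i:\tau_i>t\}$ the set of \emph{frozen} spins, and $\tau=\max_i\tau_i$ the time at which the last of them moves. By the Feynman--Kac formula, $\theta_L$ governs the decay of $\bP_x(\tau_o>t)$; a similar device is used for kinetically constrained models \cite{CMRT}. The variational problem \eqref{eq:rates} balances the gain from surrounding a spin with neighbors that block it against the cost of keeping them there.

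We prove in Appendix \ref{app:small} that the limits $\lambda=\lim\lambda_L$ and $\theta=\lim\theta_L$ exist, and that
\begin{equation}
0<\lambda\le\theta\le1 .
\end{equation}
Without interactions, $1-\theta$ is the maximal rejection probability, and $\lambda\le\theta$ is the rejection bound of Ref.~\cite{CMST}. The localized phase of that work is the case $\lambda=\theta$.

\section{Relaxation to equilibrium and localization}
\label{sec:relax}

Let $d_x(t)=\|P_t^x-\mu\|$, and let $t^x_\epsilon$ be the first time at which $d_x(t)\le\epsilon$. We write $\omega=(\log\log N)^2$. Limits are taken as $L\to\infty$ with the model fixed.

\begin{theorem}[Mixing time]\label{th:mix}
For every $\epsilon\in(0,1)$,
\begin{equation}
\sup_x t^x_\epsilon=\frac{\log N}{\min(2\lambda,\theta)}+O(\omega).
\label{eq:tmix}
\end{equation}
Moreover, for $\epsilon<1/2$, the window $t^x_\epsilon-t^x_{1-\epsilon}$ is bounded uniformly in $L$ and $x$.
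\end{theorem}

The factor $2$ has a simple origin. A smooth local deviation has amplitude $e^{-\lambda t}$, and $N$ such deviations add in quadrature. A frozen spin has probability $e^{-\theta t}$, but one is enough to tell the sample from equilibrium. We therefore call the system \emph{diffusive} when $\theta>2\lambda$ and \emph{localized} when $\theta<2\lambda$. The localized phase contains the whole range $\lambda<\theta<2\lambda$, in which the gap is not set by rejections. The next result justifies its name.

\begin{theorem}[Structure of the error]\label{th:error}
There is a constant $C_1$ such that, uniformly in $x$ and in $t\ge\log N/2\lambda+C_1\omega$,
\begin{equation}
\big\|\bP_x(X_t\in\cdot\,,\ \tau\le t)-\bP_x(\tau\le t)\,\mu\big\|\to0,
\qquad d_x(t)=\bP_x(\tau>t)+o(1).
\label{eq:error}
\end{equation}
\end{theorem}

In the localized phase, this range of times starts well before the mixing time \eqref{eq:tmix}. The distance between two measures on $S^N$ is then the probability of an event that a simulation can record at no cost: some spin has never moved. No test of convergence can do asymptotically better. In the language of Ref.~\cite{AD}, $\tau$ behaves as an optimal strong stationary time.

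To measure the spatial extent of the error, we ask how many spins must be changed to obtain an equilibrium sample. Let $K(t)$ be the least $k$ such that, for every $x$, some coupling of $P_t^x$ and $\mu$ differs in at most $k$ spins with probability at least $1/2$. This quantity plays the role that the participation ratio plays for one particle.

\begin{theorem}[Extent of the error]\label{th:extent}
For fixed $z>0$,
\begin{equation}
\lim_{L\to\infty}\frac{\log\big(1+K(z\log N)\big)}{\log N}=
\begin{cases}
1-\lambda z, & z<1/2\lambda,\\[2pt]
\max(1-\theta z,0), & z>1/2\lambda.
\end{cases}
\label{eq:K}
\end{equation}
\end{theorem}

As $z$ increases to its value at mixing, the exponent tends to $1/2$ in the diffusive phase and to $0$ in the localized phase. In the first case the error stays extended until it disappears into the thermal fluctuations. In the second it collapses, at time $\log N/2\lambda$, from about $\sqrt N$ spins to about $N^{1-\theta/2\lambda}$, and these then thaw. The exponent is continuous at the collapse exactly when $\theta=\lambda$, which is how the one-particle criterion shows up in the large system.

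The same picture holds with quenched disorder. Replace $\Phi$ at site $i$ by $\Phi_{\xi_i}$, where the $\xi_i$ are independent and identically distributed on a finite set, each value having positive probability. Assume \eqref{eq:SM} uniformly in $\xi$, as is the case for $\pm J$ vector spin glasses at high temperature. Define $\lambda_L$ and $\theta_L$ as the minima of \eqref{eq:rates} over all $\xi$.

\begin{theorem}[Disorder]\label{th:dis}
The limits $\lambda$ and $\theta$ exist. Theorem \ref{th:error} and the window bound of Theorem \ref{th:mix} hold for every $\xi$. Equation \eqref{eq:tmix}, with error $o(\log N)$, and Eq.~\eqref{eq:K} hold in probability over $\xi$.
\end{theorem}

Both rates are thus set by the least favorable local environments.

The proofs have two steps. On a torus of polylogarithmic size, we dominate the law of the trajectory by that of a process whose rates are constant on small cells of $S$. This separates the frozen part of the law from a part with bounded density (Appendix \ref{app:small}). We then show that the entropy of the large system, once frozen spins are slightly smeared, falls almost instantly to a sum of local entropies (Appendix \ref{app:large}). The comparison with small tori and the use of a logarithmic Sobolev inequality as a burn-in are ideas of Lubetzky and Sly \cite{LS1}. Their update support requires a coalescing coupling of all initial states. We use instead a balance between bulk and boundary entropy, in the spirit of Holley's free-energy method \cite{Holley} (see also Ref.~\cite{MT}).

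\section{Localization threshold and optimal jump amplitude}
\label{sec:opt}

Consider first particles in a box, $S=[-1,1]^q$, with
\begin{equation}
U(x)=\sum_iU_1(x_i)+J\sum_{\langle ij\rangle}U_2(x_i,x_j).
\end{equation}
The second sum is over nearest neighbors, $U_1$ and $U_2$ are Lipschitz, and $U_2$ is symmetric with $|U_2|\le1$. Displacements $\eta$ have density $a^{-q}\varphi(\eta/a)$, where $\varphi$ is even, bounded, continuous and positive at $0$, and such that \eqref{eq:w} holds.

\begin{theorem}[Existence of the transition]\label{th:exist}
There is $J_0>0$, depending only on $D$, such that for $|J|\le J_0$ the system is diffusive for all small $a$ and localized for all large $a$. Both $\lambda$ and $\theta$ are continuous in $a$.
\end{theorem}

The potential $U_1$ is arbitrary and may have many wells. Gaussian jumps are included.

Consider next the $O(q+1)$ model, with $S=\mathbb S^q$, $q\ge1$, and $U=-\beta\sum_{\langle ij\rangle}x_i\cdot x_j$. The proposed direction is uniform in the cap of angular radius $a\in(0,\pi]$ around the current one. By Theorem \ref{th:mix}, the optimal amplitude $a_{\rm opt}$ is the one that maximizes $\min(2\lambda,\theta)$.

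\begin{theorem}[Optimality of the threshold]\label{th:opt}
For $0<\beta\le\beta_0(q,D)$ there is an amplitude $a^*$ such that the system is diffusive for $a<a^*$ and localized for $a>a^*$. The function $\min(2\lambda,\theta)$ has its unique maximum at $a^*$, where it has a corner. In particular $a_{\rm opt}=a^*$. Furthermore $a^*=a_0+O(\beta)$, where $a_0$ is the radius of the cap over which the mean cosine of the jump is $1/2$.
\end{theorem}

For the XY model $\sin a_0=a_0/2$, so that $a_0\simeq1.8955$. For the Heisenberg model $a_0=\pi/2$. The gap alone would suggest a quite different choice, since it is close to $1/2$ at $a^*$ and close to $1$ at $a=\pi$. Beyond $a^*$ the larger gap brings no benefit, and the mixing time increases, by a relative amount of order $\beta$.

\section{Conclusions}
\label{sec:concl}

The localization transition of Metropolis sampling survives interactions, disorder and the thermodynamic limit, with the one-particle criterion $\theta=\lambda$ replaced by $\theta=2\lambda$. On one side, convergence is controlled by the slowest collective mode. On the other, it is controlled by the last spin to move, and the error can be read directly from the record of accepted moves.

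Our results assume compact spins, Poisson clocks and strong spatial mixing. The identity $a_{\rm opt}=a^*$ is proved for the mixing time of the models of Theorem \ref{th:opt}; we do not address its one-particle spectral version. Since $\theta\ge A_{\min}$, the system is diffusive whenever $\lambda<A_{\min}/2$, so critical slowing down works against localization. It would be interesting to locate the transition line at intermediate coupling, and to treat fluids, where the neighbors of a particle change in time.

\appendix

\section{Spatial mixing and locality}
\label{app:mix}

Below, $c$ and $C$ are positive constants that depend only on the model and may change from line to line. We write $\mu_Vf$ for the conditional expectation given the spins outside $V$. The corresponding conditional entropy and variance are $\Ent_V$ and $\Var_V$, with $\Ent_i=\Ent_{\{i\}}$ and $\Var_i=\Var_{\{i\}}$. The marginal of a measure $\rho$ on $B$ is $\rho|_B$.

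\subsection{Ratio form of the mixing condition}

In the situation of \eqref{eq:SM},
\begin{equation}
\Big|\frac{d\mu_V^{x'}|_\Delta}{d\mu_V^x|_\Delta}-1\Big|\le C|\Delta|\,e^{-c\,{\rm dist}(j,\Delta)}.
\label{eq:ratio}
\end{equation}
Indeed $\mu_V^{x'}=\psi\mu_V^x/\mu_V^x(\psi)$, where $c\le\psi\le C$ and $\psi$ depends on the spins within distance $2r_0$ of $j$. This settles the case ${\rm dist}(j,\Delta)\le2r_0$. Otherwise the ratio at $y\in S^\Delta$ is $\mu_{V\setminus\Delta}^{x,y}(\psi)/\mu_V^x(\psi)$, and the denominator is an average of the numerator over $y$. Changing $y$ one site at a time and applying \eqref{eq:SM} gives \eqref{eq:ratio}.

\subsection{Functional inequalities}

\begin{lemma}\label{lem:fi}
For every $V\subset\bT_L$, every boundary condition, and bounded $f$ and $h\ge0$,
\begin{align}
\Ent_Vh&\le C\sum_{i\in V}\mu_V\Ent_ih, & \Var_Vf&\le C\sum_{i\in V}\mu_V\Var_if,\label{eq:AT}\\
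\mu_V\Ent_ih&\le C\,\cE_i(h,\log h), & \mu_V\Var_if&\le C\,\cE_i(f),\label{eq:one}
\end{align}
where $i\in V$ and $\cE_i$ is computed with $\mu_V$.
\end{lemma}

\begin{proof}
Inequality \eqref{eq:AT} is classical on $\mathbb Z^D$. We recall Cesi's recursion \cite{Cesi} in a form that covers the torus. His two-block lemma (see also Ref.~\cite{CP}, Lemma 3.3) reads as follows. If $V=V_1\cup V_2$ and $\|\mu_{V_2}\mu_{V_1}g-\mu_Vg\|_\infty\le\epsilon\,\mu_V|g|$ for all $g$, with $\epsilon<1$, then
\[
\Ent_Vh\le\mu_V(\Ent_{V_1}h+\Ent_{V_2}h)+84\epsilon(1-\epsilon)^{-2}\Ent_Vh .
\]
Let $\gamma(l_1,\dots,l_D)$ be the best constant in the entropy inequality \eqref{eq:AT} over sets whose projection on axis $k$ has at most $l_k$ points. For bounded $l_k$ it is bounded, by comparison with the product measure.

Suppose that $l=l_1$ is the largest entry and is large, and that the first projection of $V$ has more than $3l/4$ points. Order these points cyclically. They can be covered by two cyclic intervals of at most $3l/4$ points, overlapping in $\lceil\sqrt l\rceil$ points at each end. This can be done in $\lfloor l^{1/3}\rfloor$ ways with disjoint overlaps. For the resulting sets $V_1,V_2$, the distance between $V\setminus V_1$ and $V\setminus V_2$ is at least $\sqrt l$. Hence \eqref{eq:ratio} gives $\epsilon\le Cl^{2D}e^{-c\sqrt l}$. Averaging over the covers,
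\[
\gamma(l,l_2,\dots,l_D)\le(1+Cl^{-1/3})\,\gamma(\lfloor3l/4\rfloor,l_2,\dots,l_D).
\]
Iteration produces a bounded product. The variance inequality follows by linearization.

For \eqref{eq:one}, the conditional law of one spin and the acceptance factors are comparable to their values at $U=0$. It thus suffices to treat one spin with law $\nu$ and rates $w$. If the $k$th iterate of $w$ is bounded below, the Cauchy--Schwarz inequality along paths of $k$ jumps gives $\Var f\le C\cE(f)$. Now let $\nu(h)=1$ and $M\ge4$. Then
\[
\Ent h\le C_M\,\nu\big((\sqrt h-1)^2\big)+\nu(h\log h\,;\,h>M).
\]
The first term is at most $2C_M\Var\sqrt h\le C\cE(\sqrt h)\le C\cE(h,\log h)$. For the second, $\nu(h>\sqrt M)\le M^{-1/2}$. Since $w$ is bounded, for large $M$ the jumps from any $s$ into $\{h\le\sqrt M\}$ have total rate at least $c$. If $h(s)>M$, each such jump satisfies $[h(s)-h(s')]\log[h(s)/h(s')]\ge\frac14h(s)\log h(s)$. So the second term is also at most $C\cE(h,\log h)$.
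\end{proof}

\subsection{Finite speed of propagation}

We realize the dynamics with independent clocks and random numbers at each site. An update reads only spins within distance $2r_0$. The probability that a chain of $k$ successive rings, each within this distance of the previous one, leads to a given site before time $t$ is at most $(Ct)^k/k!$. We obtain the following \emph{locality} property. Let $B$ be a box, $\ell$ large and $t\le c\ell$. Outside an event of probability $|B|e^{-c\ell}$, the history of the spins in $B$ up to time $t$ is a function of the initial spins and the randomness within distance $\ell$ of $B$. This function is the same on all tori that contain this neighborhood.

\section{Relaxation on a small torus}
\label{app:small}

We work on $\bT_m$ with $m$ large, and put $n=m^D$ and $\delta=n^{-3}$. Partition $S$ into the Voronoi cells of a maximal $\delta/3$-separated set. The cells have diameter less than $\delta$ and measure at least $c\delta^q$. The \emph{smeared} configuration $\tilde X_t$ is obtained from $X_t$ by resampling each frozen spin, independently, from $\nu$ conditioned on its cell.

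\begin{lemma}\label{lem:small}
We have $c\le\lambda_m\le\theta_m\le1$. There is an integer $t_0\le C\log^2n$ such that, for $t_0\le t\le n$:

(a) $e^{-\theta_mt}\le\sup_x\bP_x(\tau_o>t)\le e^{-\theta_mt+C\log^2n}$.

(b) For every $x$, the law of $\tilde X_t$ has density at most $8$ with respect to $\mu$.

(c) For every $x$ and every event $G$ determined by $F_t$, the density $g$ of $\bP_x(\tilde X_t\in\cdot\,,G)$ satisfies
\[
\|g-\bP_x(G)\|_{L^2(\mu)}\le e^{-\lambda_mt+C\log^2n}.
\]
\end{lemma}

\begin{proof}
Lemma \ref{lem:fi} gives $\lambda_m\ge c$, and $f=1$ gives $\theta_m\le1$. In \eqref{eq:rates} we may restrict $\theta_m$ to bounded $f\ge0$. Given such an $f$ and $s\in S$, let $\psi$ be $f$ times the indicator that $x_o$ lies in a small ball around $s$. Then $\cE_o(\psi)\le\mu(A_o\psi^2)$. As the ball shrinks, $\Var\psi/\mu(\psi^2)\to1$, because $\nu$ has no atoms. The density of $\mu^{x_o}$, the rates of the other spins and, by \eqref{eq:w}, $A_o$ are uniformly continuous in $x_o$. Hence $\lambda_m\le\theta_m$.

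When $x_o=s$, the Feynman--Kac formula gives $\bP_x(\tau_o>t)=T^s_t1(x)$, where $T_t^s$ is the semigroup of the form $\cE^s(f)+\mu^s(A_of^2)$. The $L^2$ norm of a symmetric operator is at most its $L^\infty$ norm. This gives the lower bound in (a).

\emph{A dominating process.} Let $\bar U$ be $U$ evaluated at the centers of the cells, and let $\bar w$ be the supremum of $w$ over pairs of cells. Define
\[
\bar\Gamma_i(x,s)=e^{C\delta}\,\bar w(x_i,s)\min\big(1,e^{\bar U(x)-\bar U(x^{i,s})}\big).
\]
For suitable $C$ we have $\Gamma_i\le\bar\Gamma_i$, and $\int(\bar\Gamma_i-\Gamma_i)\,d\nu\le C\delta$ by \eqref{eq:w}. The density of a trajectory is the product of the rates of its jumps, times the exponential of minus the integrated total rate. Therefore, on trajectories of duration $t\le n$,
\begin{equation}
\bP_x\le e^{C\delta nt}\,\bar\bP_x\le2\,\bar\bP_x .
\label{eq:dom}
\end{equation}
The barred process is reversible for $\bar\mu\propto e^{-\bar U}\nu^{\otimes n}$, whose density with respect to $\mu$ is $e^{O(\delta n)}$. Call \emph{record} the list of its jump times, sites and arrival cells. The record evolves autonomously, and the cells form a finite reversible Markov chain. Given the record, the arrival points are independent and $\nu$-distributed in their cells. So, given the record, $\tilde X_t$ has law $\nu^{\otimes n}$ conditioned on its product cell.

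For a function $f$ of the cells, the one-site inequality of Ref.~\cite{DSC}, Corollary A.4, gives $\Ent_i(f^2)\le C\log(1/\delta)\Var_if$. With Lemma \ref{lem:fi} and $\bar\Gamma\ge\Gamma$, we get
\[
\Ent_{\bar\mu}(f^2)\le C\log n\ \bar\cE(f).
\]
A finite reversible chain with logarithmic Sobolev constant $\alpha_{\rm LS}$ and smallest stationary mass $p_*$ has transition density at most $2$ after time $C\alpha_{\rm LS}^{-1}(1+\log\log(1/p_*))$; see Ref.~\cite{DSC}, Theorem 3.7 and Corollary 3.8. Here $\log(1/p_*)\le Cn\log n$. So there is $t_0\le C\log^2n$ such that, from any start, the cell chain has density at most $2$ at time $t_0$. The same holds with spin $o$ pinned.

\emph{Persistence.} In the Feynman--Kac formula for the barred process, ignore the killing up to time $t_0$. The pinned cell chain then has law at most $2\bar\mu^s$. Since $\bar\Gamma\ge\Gamma$, the bottom of the spectrum of the killed chain is at least $e^{-C\delta n}\theta_m$. Hence, for every site $i$,
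\begin{equation}
\bar\bP_x(\tau_i\ge v)\le Ce^{-\theta_m(v-t_0)},\qquad0\le v\le n,
\label{eq:pers}
\end{equation}
the case $v\le t_0$ being trivial. With \eqref{eq:dom} this proves (a).

\emph{Densities.} For $t_0\le v\le n$, the event $\{\tau\ge v-t_0\}$ is determined by the record up to time $v-t_0$. Given this part of the record, $\tilde X_v$ has barred law at most $2\bar\mu\le4\mu$. By \eqref{eq:dom} and \eqref{eq:pers},
\begin{equation}
\bP_x(\tilde X_v\in\cdot\,,\ \tau\ge v-t_0)\le8\,\bar\bP_x(\tau\ge v-t_0)\,\mu\le Cn\,e^{-\theta_m(v-2t_0)}\mu .
\label{eq:major}
\end{equation}
The same argument without the event proves (b).

For (c), split the probability space into $E_{t_0}=\{\tau\le t_0\}$, the events $E_j=\{j-1<\tau\le j\}$ for integers $t_0<j\le t$, and $E_*=\{\tau>\lfloor t\rfloor\}$. On $E_j$ nothing is smeared at times $j$ and $t$, and $G$ either contains $E_j$ or is disjoint from it. In the first case $E_j$ contributes $T_{t-j}g_j$ to $g$, where $\|g_j\|_\infty\le Cne^{-\theta_m(j-2t_0)}$ by \eqref{eq:major}. This contribution differs from its mean by at most $e^{-\lambda_m(t-j)}\|g_j\|_\infty$ in $L^2$. The contribution of $E_*\cap G$ is bounded by \eqref{eq:major} with $v=t$. Summing, and using $\lambda_m\le\theta_m\le1$, gives (c).
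\end{proof}

\begin{lemma}\label{lem:slow}
There is $\alpha>0$ such that, for large $m$, a cube $B\subset\bT_m$ of side $\lfloor(1-\alpha)m\rfloor$ satisfies
\begin{equation}
\sup_x\|P_t^x-\mu\|_B\ge\tfrac18e^{-\lambda_mt}\qquad\text{for all }t\ge0 .
\label{eq:slow}
\end{equation}
The limits $\lambda,\theta$ exist, and $|\lambda_m-\lambda|+|\theta_m-\theta|\le Cm^{-1/3}$.
\end{lemma}

\begin{proof}
Let $W$ be the complement of $B$. Let $f$ be a unit vector in the spectral subspace of $\cE$ for $[\lambda_m,\lambda_m+\epsilon]$, with $\epsilon\le1$. By Lemma \ref{lem:fi}, $\mu\Var_Wf\le C\sum_{i\in W}\cE_i(f)$. The average of the right side over the translates of $f$ is at most $C\alpha\,\cE(f)$, which is less than $1/2$ for small $\alpha$. Replace $f$ by a translate achieving this bound. Then $g=\mu_Wf$ is a centered function of the spins in $B$, with $\|g\|_2\le1$ and $\langle g,f\rangle\ge1/2$. The spectral theorem gives
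\begin{equation}
\langle g,T_tg\rangle\ge\tfrac14e^{-(\lambda_m+\epsilon)t}.
\label{eq:g}
\end{equation}
The symmetric operator $\mu_WT_t\mu_W-\mu$ thus has $L^2$ norm at least $\frac14e^{-\lambda_mt}$. Its $L^\infty$ norm is at most $2\sup_x\|P^x_t-\mu\|_B$, which proves \eqref{eq:slow}.

Suppose the ratio of the smaller of $m,m'$ to the larger is at least $1-\alpha/2$. Then the $\alpha m/5$-neighborhood of $B$ fits in $\bT_{m'}$. Take $t=\sqrt m$. On $\bT_{m'}$, Lemma \ref{lem:small} gives
\[
d_x(t)\le\bP_x(\tau>t)+e^{-\lambda_{m'}t+C\log^2m}\le e^{-\lambda_{m'}t+C\log^2m}.
\]
By locality, $\sup_{x,x'}\|P_t^x-P_t^{x'}\|_B$ is the same on both tori up to $e^{-cm}$. Comparison with \eqref{eq:slow} gives $\lambda_{m'}\le\lambda_m+C\log^2m/\sqrt m$, and $m,m'$ can be exchanged. Lemma \ref{lem:small}(a) gives the same estimate for $\theta_m$. Summing along a geometric sequence of sizes completes the proof.
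\end{proof}

\section{From small tori to the full system}
\label{app:large}

We return to $\bT_L$ and fix the scales
\[
r=\lceil\log^2N\rceil,\qquad b=r^3,\qquad m=4b,\qquad u_0=1/\log N .
\]
The cells are those of Appendix \ref{app:small} for this $m$. Times satisfy $\sqrt{\log N}\le t\le\log^{3/2}N$. Thus Lemma \ref{lem:small} applies, $\log^2n=O(\omega)$, and $t(|\lambda_m-\lambda|+|\theta_m-\theta|)\to0$. A quantity is \emph{negligible} if it is $O(N^{-k})$ for every $k$, uniformly in $x$ and $t$.

Cut $\mathbb Z/L\mathbb Z$ into arcs with lengths between $b$ and $2b$, and delete the first $r$ points of each arc. Products of the remaining arcs are the boxes $B$ of a \emph{grid}. Their union is $\cB$, and its complement $W$ is the corridor. We use all translates of this grid. Each site lies in the corridor for a fraction $\eta\le Dr/b\le D\log^{-4}N$ of them. Let $B^+$ be the $r/4$-neighborhood of $B$.

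Let $Y_u$ be the Metropolis process started from $\tilde X_t$ and driven by the randomness of $X$ after time $t$. Let $\rho_u$ be its law. A prime denotes the same object on $\bT_m$, with the initial spins copied on $B^+$ and extended arbitrarily. We shall use two facts.

(i) By locality, for $u\le1$, the restrictions of $(X_{t+u},F_t,Y_u)$ to the boxes of a grid are independent and distributed as their primed versions, up to a negligible total variation error.

(ii) The density of $\mu|_\cB$ with respect to $\bigotimes_B\mu'|_B$ differs from $1$ by a negligible amount. Indeed, given the spins outside the sets $B^+$, these sets are independent. By \eqref{eq:ratio}, the marginal of $\mu_{B^+}^y$ on $B$ depends on $y$ only through a factor negligibly close to $1$.

We write $H$ for relative entropy, and $\mathsf h^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$.

\begin{lemma}\label{lem:red}
Up to negligible terms,
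\begin{equation}
H(\rho_{u_0}|\mu)\le C\sup_{u\le u_0}\ \max_{\rm grids}\ \sum_B\mathsf h^2(\rho_u|_B,\mu|_B)\le Ne^{-2\lambda t+C\omega}.
\label{eq:red}
\end{equation}
\end{lemma}

\begin{proof}
As in \eqref{eq:dom}, $\bP_x$ is at most $e^{CNt}$ times the law of the process in which each spin is resampled from $\nu$ at rate $\sup w$. For that process, the smeared configuration has density at most $(C\delta^{-q})^N$ with respect to $\nu^{\otimes N}$. Since $|U|\le CN$, the density $h_u$ of $\rho_u$ with respect to $\mu$ is at most $e^{N^2}$. For $u>0$ it is also bounded away from zero, by the assumption on the iterates of $w$. So $H(u)=H(\rho_u|\mu)$ satisfies $H(0)\le N^2$ and $\dot H=-\cE(h_u,\log h_u)$.

For each grid, the chain rule and Lemma \ref{lem:fi} give
\begin{equation}
H(u)=H\big(\rho_u|_\cB\,\big|\,\mu|_\cB\big)+\mu\Ent_Wh_u\le H\big(\rho_u|_\cB\,\big|\,\mu|_\cB\big)+C\sum_{i\in W}\cE_i(h_u,\log h_u).
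\label{eq:chain}
\end{equation}
For $p,p'\in[0,M]$ and $M\ge1$,
\[
|p\log p-p'\log p'|\le(1+\log M)|p-p'|+2\sqrt{|p-p'|}.
\]
All the measures in (i) and (ii) have densities at most $e^{N^3}$ with respect to the product of the $\nu$, and the Gibbs marginals have densities at least $e^{-N^3}$. So the first term on the right of \eqref{eq:chain} equals $\sum_BH(\rho'_u|_B\,|\,\mu'|_B)$, up to a negligible error.

By Lemma \ref{lem:small}(b), $\rho'_u\le8\mu'$. For densities bounded by $8$ we have $H\le\chi^2\le C\mathsf h^2$. The primes can then be removed by the triangle inequality for $\mathsf h$. Let $\Sigma$ be the middle member of \eqref{eq:red}, including the negligible terms. Averaging \eqref{eq:chain} over the grids yields
\begin{equation}
H(u)\le\Sigma-C\eta\,\dot H(u),\qquad0<u\le u_0 .
\end{equation}
Thus $H(u_0)\le\Sigma+N^2e^{-u_0/C\eta}$. The last term is negligible, since $u_0/\eta\ge c\log^3N$.

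The second inequality in \eqref{eq:red} follows from $\mathsf h^2\le\chi^2$ and Lemma \ref{lem:small}(c). Indeed, evolving for a time $u$ and taking marginals both decrease $\chi^2$.
\end{proof}

\begin{lemma}\label{lem:frozen}
If $t\ge\frac12\log N$ and $\bP_x(\tau>t)\le1-\epsilon$, then $\bE_x|F_t|\le C_\epsilon$ for large $L$.
\end{lemma}

\begin{proof}
Any $k$ given spins are all frozen with probability at most $e^{-kA_{\min}t}$. Hence, for a large constant $k$, we have $\bP_x(|F_t\cap B|\ge k)\le N^{-3}$. By (i), $\sum_B\bP_x(F_t\cap B\neq\emptyset)\le\log(2/\epsilon)$. So $\bE_x|F_t\cap\cB|\le k\log(2/\epsilon)+1$, and we average over the grids.
\end{proof}

\section{Proofs of Theorems \ref{th:mix}--\ref{th:extent}}
\label{app:proofs}

\subsection{Lower bounds}

Place $M=\lfloor L/m\rfloor^D$ disjoint cubes of side $m$, called tiles, in $\bT_L$.

By Lemma \ref{lem:slow}, there are an initial state on $\bT_m$ and an event, depending on the central cube of side $\lfloor(1-\alpha)m\rfloor$, whose probability at time $t$ exceeds its equilibrium value by at least $\Delta=\frac19e^{-\lambda_mt}$. Copy this initial state in each tile, and count the tiles in which the event occurs. As in (i) and (ii), the count is binomial under $P_t^x$ and under $\mu$, up to negligible errors. The two means differ by at least $M\Delta$, and the variances are at most $M$. A spin affects at most one tile. By Chebyshev's inequality, if $M\Delta^2\to\infty$, then in any coupling of $P_t^x$ and $\mu$,
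\begin{equation}
\text{at least }M\Delta/2\text{ spins differ, with probability tending to }1 .
\label{eq:low1}
\end{equation}

Similarly, by Lemma \ref{lem:small}(a), copy in each tile a state for which the central spin is frozen with probability $p\ge\frac12e^{-\theta_mt}$. Under $\mu$, almost surely no spin equals its initial value. So if $Mp\to\infty$, then in any coupling
\begin{equation}
\text{at least }Mp/2\text{ spins differ, with probability tending to }1 .
\label{eq:low2}
\end{equation}

\subsection{Proof of Theorem \ref{th:mix}}

Since $M\ge cN/n$ and $\log n=o(\omega)$, Eqs.~\eqref{eq:low1} and \eqref{eq:low2} give $\sup_xd_x(t)\to1$ at $t=\log N/\min(2\lambda,\theta)-\omega$.

For the upper bound, locality and Lemma \ref{lem:small}(a) give
\begin{equation}
\bE_x|F_t|\le Ne^{-\theta t+C\omega}.
\label{eq:F}
\end{equation}
On $\{F_t=\emptyset\}$ we have $Y_u=X_{t+u}$. So Pinsker's inequality and \eqref{eq:red} give
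\[
d_x(t+u_0)\le Ne^{-\theta t+C\omega}+\sqrt N\,e^{-\lambda t+C\omega}+o(1).
\]
This proves \eqref{eq:tmix}.

For the window, let $t=t^x_{1-\epsilon}$. Since $d_x(t)\ge\bP_x(\tau>t)\ge1-(1-e^{-t})^N$, we have $t\ge\frac12\log N$ for large $L$. Lemma \ref{lem:frozen} gives $\bE_x|F_t|\le C_\epsilon$. For product measures, one minus the total variation distance is at most $\prod(1-\mathsf h^2/2)$. By (i), (ii) and $d_x(t+u)\le1-\epsilon$, it follows that
\[
\sum_B\mathsf h^2(P^x_{t+u}|_B,\mu|_B)\le C_\epsilon
\]
for every grid and every $u\le u_0$. Up to a negligible event, $Y_u$ and $X_{t+u}$ agree on $B$ unless $F_t$ meets $B^+$. The sets $B^+$ are disjoint, so
\[
\sum_B\mathsf h^2(\rho_u|_B,P^x_{t+u}|_B)\le2\,\bE_x|F_t|+o(1).
\]
Lemma \ref{lem:red} now gives $H(\rho_{u_0}|\mu)\le C_\epsilon$, and by Lemma \ref{lem:fi} this entropy decays at a rate at least $c$.

It remains to dispose of the spins frozen at time $t$. Fix $v>0$. We have $\bE_x|F_{t+v}|\le C_\epsilon e^{-A_{\min}v}$, but $X$ and $Y$ need not coalesce. We therefore apply the above argument at time $t+v$ in place of $t$, which is allowed because $d_x(t+v)\le1-\epsilon$. The constant $C_\epsilon$ is unchanged. With $Y$ started from $\tilde X_{t+v}$ and run for a time $u_0+v$, we obtain
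\[
d_x(t+2v+u_0)\le\bE_x|F_{t+v}|+\sqrt{C_\epsilon e^{-cv}} .
\]
This is less than $\epsilon$ for a constant $v=v(\epsilon)$. \qed

\subsection{Proof of Theorem \ref{th:error}}

By Theorem \ref{th:mix} and \eqref{eq:F}, we may assume $t\le\log^{3/2}N$. Put $\sigma_u=\bP_x(X_{t+u}\in\cdot\,,\ \tau\le t)$. The clock of a frozen spin stays silent for a time $2u_0$ with probability $e^{-2u_0}$, so $\bP_x(t<\tau\le t+2u_0)\le2u_0$. It is therefore enough to show that $\sigma_{2u_0}$ is within $o(1)$ of a multiple of $\mu$; this gives the claim at time $t+2u_0$. We may assume $\bP_x(\tau\le t)\ge\epsilon$ for an arbitrary fixed $\epsilon>0$. Then $\bE_x|F_t|\le C_\epsilon$ by Lemma \ref{lem:frozen}.

For large $C_1$, Eq.~\eqref{eq:red} gives $\|\rho_{u_0}-\mu\|\to0$. Since $\sigma_{u_0}\le\rho_{u_0}$, the measure $\sigma_{u_0}$ is within $o(1)$ of $g\mu$ for some $0\le g\le1$. So $\sigma_{2u_0}$ is within $o(1)$ of $f\mu$, where $f=T_{u_0}g$. The spectral theorem gives $\cE(f)\le1/u_0$. By Lemma \ref{lem:fi} and averaging, there is a grid for which
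\[
\|f-\mu_Wf\|_2^2+\bE_x|F_t\cap W|\le C\eta\,(1/u_0+C_\epsilon)\to0 .
\]
The first term reduces the problem to the marginal of $\sigma_{2u_0}$ on $\cB$. The second allows us to replace this marginal by $\bP_x(Y_{2u_0}|_\cB\in\cdot\,,\ F_t\cap\cB=\emptyset)$.

By (i), the latter measure is negligibly close to the product over $B$ of
\[
\bP'(Y_{2u_0}|_B\in\cdot\,,\ F_t\cap B=\emptyset).
\]
Each factor has mass at least $1-ne^{-A_{\min}t}\ge1/2$. By Lemma \ref{lem:small}(c), its normalized version has $\chi^2$ distance at most $e^{-2\lambda t+C\omega}$ from $\mu'|_B$. These distances sum to $o(1)$. With (ii), this proves the first statement in \eqref{eq:error}. The second follows because $\bP_x(X_t\in\cdot\,,\ \tau>t)$ is singular with respect to $\mu$. \qed

\subsection{Proof of Theorem \ref{th:extent}}

The lower bounds are \eqref{eq:low1} and \eqref{eq:low2}. For the upper bounds take $t=z\log N-u_0$. By locality, outside a negligible event, $X_{t+u_0}$ and $Y_{u_0}$ differ in at most $(2r+1)^D|F_t|$ spins. By \eqref{eq:F}, this number has mean at most $N^{1-\theta z+o(1)}$. If $z>1/2\lambda$, then $\|\rho_{u_0}-\mu\|\to0$, and Markov's inequality concludes the proof.

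If $z<1/2\lambda$, we use a transport inequality of Marton's type \cite{Marton,BG}. Let $\psi$ be $1$-Lipschitz for the Hamming distance. Hoeffding's bound gives $\Ent_i(e^{y\psi})\le(y^2/8)\,\mu_{\{i\}}(e^{y\psi})$. Then \eqref{eq:AT} and Herbst's argument give $\log\mu(e^{y(\psi-\mu\psi)})\le CNy^2$. Hence
\[
\rho(\psi)-\mu(\psi)\le C\sqrt{NH(\rho|\mu)}
\]
for every probability measure $\rho$. Kantorovich--Rubinstein duality holds for lower semicontinuous metrics (Ref.~\cite{Villani}, Theorem 1.14). So, by \eqref{eq:red}, $\rho_{u_0}$ and $\mu$ can be coupled with mean Hamming distance at most $N^{1-\lambda z+o(1)}$. We glue the two couplings and use $\lambda\le\theta$ and Markov's inequality. \qed

\section{Quenched disorder}
\label{app:dis}

We prove Theorem \ref{th:dis}. Whenever a box is transferred to another torus, we copy the disorder along with the initial spins. Lemma \ref{lem:fi} and the upper bounds in Lemma \ref{lem:small} hold for every $\xi$, with the minimal rates. Lemma \ref{lem:small}(a) also holds with the rate $\theta_m(\xi)$ of a given $\xi$. The proof of Lemma \ref{lem:slow} applies to a minimizing $\xi$, translated together with $f$; this shows that the limits exist. Appendix \ref{app:large} and the upper bounds of Appendix \ref{app:proofs} use no translation invariance. Only \eqref{eq:low1} and \eqref{eq:low2} need a new argument, and only at times $t=z\log N$.

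Let $m_0=\lfloor(\log N)^{1/2D}\rfloor$ and $t_1=\sqrt{m_0}$. A given disorder pattern on a cube of side $m_0$ has probability $N^{-o(1)}$. So, with probability tending to $1$, it appears at the center of $N^{1-o(1)}$ tiles. We regard each of these tiles as a torus $\bT_m$ with its own disorder $\xi$.

Take first a pattern that minimizes $\theta_{m_0}$, centered at $o$. Locality and Lemma \ref{lem:small}(a) give
\[
e^{-\theta_{m_0}t_1}\le e^{-\theta_m(\xi)t_1+C\omega}+e^{-cm_0}.
\]
Since $\omega=o(t_1)$, we get $\theta_m(\xi)\le\theta+o(1)$. From a suitable initial state, the central spin is thus frozen at time $t$ with probability at least $e^{-(\theta+o(1))t}$.

Take next a pattern that minimizes $\lambda_{m_0}$. Let $B_0$ and $g$ be the cube and the function of \eqref{eq:g} on $\bT_{m_0}$, with $\epsilon=1/t_1$, and center the pattern on $B_0$. Let $\Pi$ and $\Pi'$ be the stationary laws of $(X_0|_{B_0},X_{t_1}|_{B_0})$ on $\bT_{m_0}$ and on the tile. Both are symmetric. By locality, and by \eqref{eq:ratio} applied to the $\alpha m_0/5$-neighborhood of $B_0$, the marginals of $|\Pi-\Pi'|$ are at most $e^{-cm_0}\mu|_{B_0}$. Hence $\mu(g)$, $\mu(g^2)$ and $\langle g,T_{t_1}g\rangle$ change by at most $e^{-cm_0}$ when we pass to the tile. After centering and normalizing $g$ on the tile, Jensen's inequality gives, for $t\ge t_1$,
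\[
\langle g,T_tg\rangle\ge\langle g,T_{t_1}g\rangle^{t/t_1}\ge e^{-(\lambda+o(1))t}.
\]
As in Lemma \ref{lem:slow}, this implies $\sup_x\|P_t^x-\mu\|_{B_0}\ge\frac12e^{-(\lambda+o(1))t}$.

The counting arguments for \eqref{eq:low1} and \eqref{eq:low2} now apply to these $N^{1-o(1)}$ tiles. They only require independence, so the initial state and the event may vary from tile to tile. \qed

\section{Dependence on the jump amplitude}
\label{app:a}

Let $p_i$ be the conditional density of spin $i$ with respect to $\nu$. Then $\cE_i(f)$ is the $\mu$-average of
\begin{equation}
\tfrac12\iint w(s,s')\min\big(p_i(s),p_i(s')\big)\,[f(x^{i,s})-f(x^{i,s'})]^2\,\nu(ds)\nu(ds').
\label{eq:cond}
\end{equation}
We use Wu's inequality \cite{Wu}: if the Dobrushin matrix has row sums at most $\kappa<1$, then
\begin{equation}
(1-\kappa)\Var_\mu f\le\sum_i\mu\Var_if .
\label{eq:Wu}
\end{equation}
Below, $\kappa$ is of the order of $D|J|$ or $D\beta$. In particular \eqref{eq:SM} holds.

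\subsection{Proof of Theorem \ref{th:exist}}

Changing $a$ to $a'$ changes \eqref{eq:cond} by at most $2\sup_s\int|w_a-w_{a'}|\,d\nu$ times $\Var_if$. By \eqref{eq:one}, $\cE_{a'}=(1+o(1))\cE_a$ as $a'\to a$, uniformly in $L$. The same holds for the pinned form and for $A_o$. This gives continuity.

As $a\to0$, testing with a coordinate of $x_o$ gives $\lambda\to0$. Meanwhile $\theta\ge A_{\min}$ stays bounded below, because short jumps towards the interior of the box keep a probability bounded below.

As $a\to\infty$, we have $w=w_0(1+o(1))$ uniformly, with $w_0=(2/a)^q\varphi(0)$. Let $p\propto e^{-U_1}$ be the density of a free particle, so that $p_i=p\,e^{O(DJ)}$. As for the independence sampler \cite{Liu}, we use $\min(p_i(s),p_i(s'))\ge p_i(s)p_i(s')/\max p_i$. With \eqref{eq:Wu}, this gives
\[
\lambda\ge\big(1-O(DJ)-o(1)\big)\,w_0/\max p .
\]
If spin $o$ is pinned at a maximum $s$ of $p$, then $A_o\le(1+o(1))w_0/p_o(s)$. Hence $\theta/\lambda\le1+O(DJ)+o(1)$, with absolute constants in $O(DJ)$. This is less than $2$ for small $J_0$ and large $a$. \qed

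\subsection{Proof of Theorem \ref{th:opt}}

In this proof, constants depend only on $q$ and $D$. Put $\chi(a)=\sin^{q-1}a/\int_0^a\sin^{q-1}\phi\,d\phi$. The derivative in $a$ of an average over the cap is $\chi(a)$ times the difference between the average over its boundary and the average over the cap.

\emph{A free spin.} Let $1-e(a)$ be the mean cosine of the jump. The function $e$ increases from $0$ to $1$, with $e'>0$ on $(0,\pi)$ and $e(a_0)=1/2$. Integrating Gegenbauer's equation over the cap, and using Laplace's integral for Gegenbauer polynomials, we find that the Dirichlet form acts on spherical harmonics of degree $k\ge1$ with eigenvalue
\[
e_k(a)=1-\big(1-e(a)\big)\,\bE\big(\cos a+{\rm i}\,\zeta\sin a\big)^{k-1}.
\]
Here $\zeta$ is a coordinate of a uniform point of $\mathbb S^{q+1}$. Thus $e_k\ge e_1=e$.

Fix a compact interval $I=[a_1,a_2]\subset(0,\pi)$ with $a_0$ in its interior. On $I$ we have $\bE|\cos a+{\rm i}\zeta\sin a|\le1-c$. Hence $e_k-e\ge c$ for $k\ge2$, while $|e_k'|\le2\chi\le C$. With $c_1=\min_Ie'$, there is therefore a constant $M$ such that
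\begin{equation}
e_k'+Me_k\ge c_1+Me\qquad\text{on }I,\text{ for all }k\ge1 .
\label{eq:free}
\end{equation}

\emph{The gap increases.} We have $p_i=1+O(\beta)$. So \eqref{eq:cond}, its analogue for jumps of a fixed angle, and $\Var_if$ each differ from their free values by $O(\beta)\Var_if$. By \eqref{eq:Wu}, and by testing with a coordinate of $x_o$, we get $\lambda=e+O(\beta)$ uniformly on $(0,\pi]$. On $I$ we have $|\partial_a\cE_a|\le C\cE_a$, so $\lambda$ is Lipschitz there. Moreover \eqref{eq:free} and \eqref{eq:Wu} give
\[
\partial_a\cE_a(f)+M\cE_a(f)\ge\big(c_1+Me(a)-C\beta\big)\Var_\mu f .
\]
Multiply by $\exp(Ma)$, integrate between two amplitudes, take the infimum over $f$, and let $L\to\infty$. We obtain $\lambda'+M\lambda\ge c_1+Me-C\beta$ almost everywhere. For small $\beta$, therefore, $\lambda'\ge c_1/2$ almost everywhere on $I$.

\emph{The persistence rate decreases.} By rotation symmetry the pinned value $s$ is irrelevant. Let $R_a=1-A_o$. Then $\theta_L=1+\inf Q_a(f)$, where
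\[
Q_a(f)=\cE^s_a(f)-\mu^s(R_af^2),\qquad f\ge0,\quad\mu^s(f^2)=1 .
\]
The function $R_a$ is the cap average of the rejection probability $R^\phi$ of jumps of angle $\phi$, and $0\le R^\phi\le C\beta$. In particular $\theta=1-O(\beta)$.

A jump from $s$ to $s'$ costs $\beta(s-s')\cdot\sum_jx_j$, where the sum runs over the neighbors of $o$ and $|s-s'|=2\sin(\phi/2)$. The joint density of these neighbors under $\mu^s$ is $1+O(\beta)$. Hence
\[
\mu^s(R^\phi)=c_2\,\beta\sin(\phi/2)+O(\beta^2),\qquad c_2>0 .
\]
Since $\sin(\phi/2)$ is increasing, it follows that $\mu^s(\partial_aR_a)\ge c\beta\chi(a)$ on $[a_1,\pi]$. We also have $|\partial_aR_a|\le C\beta\chi(a)$.

Fix $a\ge a_1$. In the infimum we may restrict to those $f$ with $Q_a(f)\le Q_a(1)$. For them, using \eqref{eq:Wu} for the pinned system,
\[
c\Var f\le c'\sum_j\mu^s\Var_jf\le\cE^s_a(f)\le\mu^s\big(R_a(f^2-1)\big)\le C\beta\|f^2-1\|_1\le C\beta\sqrt{\Var f}.
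\]
So $\|f^2-1\|_1\le C\beta$ and $\sum_j\mu^s\Var_jf\le C\beta^2$. For such $f$ and every $y\in[a_1,\pi]$, we deduce $\partial_yQ_y(f)\le\chi(y)(C\beta^2-c\beta)$. For small $\beta$ this gives
\begin{equation}
\theta(a')-\theta(a)\le-c\beta\int_a^{a'}\chi(y)\,dy,\qquad a_1\le a<a'\le\pi .
\label{eq:thetadec}
\end{equation}

\emph{Conclusion.} Since $2\lambda-\theta=2e-1+O(\beta)$, this difference is negative on $(0,a_1]$ and positive on $[a_2,\pi]$. On $I$ it is continuous and strictly increasing, continuity being proved as for Theorem \ref{th:exist}. So it has a unique zero $a^*=a_0+O(\beta)$.

On $(0,a_1]$ the function $\min(2\lambda,\theta)$ is at most $2e(a_1)+C\beta$, which is less than $\theta(a^*)$. It increases on $[a_1,a^*]$ with slope at least $c_1$. By \eqref{eq:thetadec} it decreases strictly on $[a^*,\pi]$, with slope at most $-c\beta$ near $a^*$. \qed

\end{document}
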